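\documentclass[10pt]{article}
\usepackage{mathpazo}
\usepackage[margin=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Can}{\{0,1\}^{\NN}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{\textsf{A dichotomy for $c$-potentiability, and the domains\\ on which $c$-path boundedness suffices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

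\begin{document}
\maketitle

\begin{abstract}
For a cost $c$ that takes infinite values, $c$-path boundedness of a set is necessary for the existence of a $c$-potential, but it is not sufficient. Bartz, Bauschke and Gao proved sufficiency for costs that are continuous on an open domain in separable metric spaces. We determine what can go wrong beyond that setting. For a Borel cost on Polish spaces, an analytic set either has Borel potentials or contains an image of one explicit counterexample or of its mirror image. It follows that $c$-path boundedness yields Borel potentials whenever the domain of the cost contains no independent Cantor set. If such a domain is $F_\sigma$, then potentials exist without any regularity of the cost or of the set. Every other Borel domain carries a counterexample after a change on countably many lines. For closed domains with smooth boundary, we obtain a necessary and sufficient differential condition. Finally, for the relativistic heat cost and for the Lorentzian costs on Minkowski space, we show that $c$-path boundedness is sufficient exactly in one space dimension.
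\end{abstract}

\section{Introduction}

In optimal transport, one looks for a coupling of two probability measures that minimizes the integral of a cost $c$. The standard certificate of optimality is a potential whose $c$-subdifferential carries the coupling. It is therefore important to recognize the sets that lie in a $c$-subdifferential. For finite-valued costs these are the $c$-cyclically monotone sets, by the work of Rockafellar \cite{Rock}, Rochet \cite{Rochet} and R\"uschendorf \cite{Rue}.

For costs that attain $+\infty$, Artstein-Avidan, Sadovsky and Wyczesany \cite{ASW} isolated a stronger necessary condition, $c$-path boundedness. They later showed that it is not always sufficient \cite{ASWfix}. Bartz, Bauschke and Gao \cite{BBG} asked which assumptions make it sufficient, and gave an answer for continuous costs with open domain. This leaves out costs with closed domain, such as the relativistic heat cost \cite{Brenier} and the Lorentzian costs \cite{McCann}. It also leaves open whether general costs have measurable potentials. We address both points.

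In all that follows,
\[
\boxed{\ \text{$X,Y$ are nonempty sets, and $c\colon X\times Y\to\left]-\infty,+\infty\right]$ has domain $D:=\{c<+\infty\}\neq\varnothing$.}\ }
\]
We write $p=(x_p,y_p)$ for points of $X\times Y$, $P_X,P_Y$ for the projections, and $\NN=\{0,1,\dots\}$. The letter $G$ denotes a nonempty subset of $D$.

\begin{definition}[paths and $c$-path boundedness]
For $p,q\in D$, we draw an \emph{arrow} $p\to q$ if $(x_q,y_p)\in D$, and we set
\[
w(p,q):=c(p)-c(x_q,y_p)\in\left[-\infty,+\infty\right[ .
\]
A \emph{path} in $G$ is a sequence $p_0\to\dots\to p_N$ of points of $G$, and its \emph{weight} is $\sum_{k<N}w(p_k,p_{k+1})$. The \emph{maximal inner variation} $F(p,q)=F_G(p,q)$ is the supremum of the weights of the paths in $G$ from $p$ to $q$, with $\sup\varnothing=-\infty$. The set $G$ is \emph{$c$-path bounded} if $F<+\infty$ on $G\times G$. Two points of $G$ are \emph{disconnected} if no path in $G$ leads from either one to the other.
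\end{definition}

Always $p\to p$ and $w(p,p)=0$. If $G$ is $c$-path bounded, then concatenation of paths gives
\begin{equation}\label{e:tri}
(\forall o,p,q\in G)\quad F(o,p)+F(p,q)\le F(o,q).
\end{equation}

\begin{definition}[$c$-potentials and $c$-antiderivatives]
A \emph{$c$-potential} of $G$ is a function of the form $\Psi(x)=\inf\{c(x,y)-\psi(y)\mid (x,y)\in D\}$, where $\psi\colon Y\to[-\infty,+\infty]$, such that $\Psi(x_p)\in\RR$ and $c(p)-\Psi(x_p)\le c(x,y_p)-\Psi(x)$ whenever $p\in G$ and $(x,y_p)\in D$. If there is one, then $G$ is \emph{$c$-potentiable}. A \emph{$c$-antiderivative} of $G$ is a function $f\colon G\to\RR$ with $w(p,q)\le f(p)-f(q)$ for all $p,q\in G$; equivalently, $F(p,q)\le f(p)-f(q)$ for all $p,q\in G$.
\end{definition}

\begin{fact}\label{f:anti}
The set $G$ is $c$-potentiable if and only if it has a $c$-antiderivative $f$. In this case $G$ is $c$-path bounded, and a $c$-potential is given by
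\begin{equation}\label{e:Psi}
\Psi(x):=\inf_{q\in G}\big(c(x,y_q)-c(q)+f(q)\big).
\end{equation}
\end{fact}
\begin{proof}
See \cite[Theorem~3.1]{ASW} and \cite[Fact~2.4 and Remark~2.5]{BBG}.
\end{proof}

The known converses are as follows.

\begin{fact}\label{f:known}
A $c$-path bounded set $G$ is $c$-potentiable in each of these cases:
\begin{enumerate}
\item $G$ is countable, or an arrow leads from every infinite proper subset $G_0$ of $G$ to $G\smallsetminus G_0$.
\item Some finite subset of $G$ can be reached from every point of $G$, or reaches every point of $G$.
\item $X$ and $Y$ are separable metric spaces, $D$ is open, and $c|_D$ is continuous. Here the $c$-potential can be chosen upper semicontinuous.
\end{enumerate}
\end{fact}
\begin{proof}
(i): \cite{ASWfix}. (ii): \cite[Theorems~3.3 and~3.4]{BBG}. (iii): \cite[Theorem~4.11]{BBG}.
\end{proof}

In addition, \cite[Theorem~5.21]{BBG} treats certain discontinuous costs with open convex domain in $\RR\times\RR$. All these conditions are only sufficient, which leads to two questions:
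\begin{enumerate}
\item[\textbf{Q1.}] What must a $c$-path bounded set contain if it has no potential, or no Borel one?
\item[\textbf{Q2.}] On which domains does $c$-path boundedness imply $c$-potentiability for every cost?
\end{enumerate}
To state our answers, we need two more notions. In both, $X$ and $Y$ are Polish spaces.

\begin{definition}[Borel $c$-potentiability]
The set $G$ is \emph{Borel $c$-potentiable} if there are Borel functions $\varphi\colon X\to\left[-\infty,+\infty\right[$ and $\psi\colon Y\to\left[-\infty,+\infty\right[$ such that $\varphi(x)+\psi(y)\le c(x,y)$ on $X\times Y$, with equality on $G$.
\end{definition}

This is the strong $c$-monotonicity of Schachermayer and Teichmann \cite{ST}. It implies $c$-potentiability, because $p\mapsto\varphi(x_p)$ is then a $c$-antiderivative. Beiglb\"ock, Goldstern, Maresch and Schachermayer \cite{BGMS} studied it up to null sets of a given transport plan. Here no measure is given and no point may be discarded.

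\begin{definition}[thin domains]
A subset of $D$ is \emph{independent} if there is no arrow between two distinct points of it. The domain $D$ is \emph{thin} if it contains no independent Cantor set, where a Cantor set is a homeomorphic copy of $\Can$.
\end{definition}

Both projections are injective on an independent set. Open domains are thin, but so are many closed ones (see Remark~\ref{r:open}). Our main results, for Polish spaces $X$ and $Y$, are the following.

\begin{enumerate}
\item[\textbf{R1:}] \emph{Let $c$ be Borel and let $G$ be analytic. Then $G$ is Borel $c$-potentiable if and only if it contains no obstruction in the sense of Definition~\ref{d:obs}. If $G$ contains no Cantor set of pairwise disconnected points, and in particular if $D$ is thin, then}
\[
\text{\emph{$G$ is Borel $c$-potentiable}}\;\Leftrightarrow\;\text{\emph{$G$ is $c$-potentiable}}\;\Leftrightarrow\;\text{\emph{$G$ is $c$-path bounded.}}
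\]
\end{enumerate}
An obstruction is an image of one fixed example or of its mirror image. Thus \textbf{R1} (Theorem~\ref{t:dich} and Corollary~\ref{c:anti}) answers \textbf{Q1} for analytic sets and Borel costs.

\begin{enumerate}
\item[\textbf{R2:}] \emph{If $D$ is thin and $F_\sigma$, then for every cost with domain $D$, every $c$-path bounded set is $c$-potentiable. If $D$ is Borel and not thin, then this implication fails after $D$ is enlarged on countably many lines $\{x\}\times Y$.}
\end{enumerate}
The result \textbf{R2} (Theorems~\ref{t:Fsigma} and~\ref{t:char}) contains Fact~\ref{f:known}(iii). It replaces openness and continuity by the weakest assumption on an $F_\sigma$ domain that is unaffected by countably many lines. Closed domains and the domains of lower semicontinuous costs are $F_\sigma$. The class $F_\sigma$ cannot be replaced by $G_\delta$ (Example~\ref{ex:Gdelta}).

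\begin{enumerate}
\item[\textbf{R3:}] \emph{For a closed domain $\{\rho\le0\}$ with regular $C^2$ boundary, the implication holds for every cost if and only if the tangential mixed Hessian of $\rho$ vanishes. For the relativistic heat cost on $\RR^d$, and for the Lorentzian costs on $\RR^{1+d}$, it holds if and only if $d=1$.}
\end{enumerate}
In \textbf{R3} (Theorems~\ref{t:smooth} and~\ref{t:rel}) the domain is not modified. Kell and Suhr \cite[Section~3.1]{KS} gave a Lorentzian transport problem without dual solution, but their set is not $c$-path bounded.

Our main tool is Lecomte's infinite-dimensional version \cite{Lec} of the $G_0$ dichotomy of Kechris, Solecki and Todorcevic \cite{KST}. Descriptive set theory was applied earlier to the reachability relation by Bianchini and Caravenna \cite{BC}, in their study of optimality. The word ``thin'' is borrowed from the theory of Borel orders \cite{HMS}.

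Section~\ref{s:aux} collects the tools, and Section~\ref{s:gen} contains a construction that needs no topology. Sections~\ref{s:Borel}, \ref{s:thin} and~\ref{s:closed} are devoted to \textbf{R1}, \textbf{R2} and \textbf{R3}, respectively.

\section{Auxiliary results}\label{s:aux}

\subsection{Analytic sets}

A subset of a Polish space is \emph{analytic} if it is a continuous image of a Borel subset of a Polish space. Analytic sets are stable under countable unions, intersections and products, and under Borel images and preimages. They have the Baire property.

\begin{fact}\label{f:dst}
Let $W$ be a Polish space.
\begin{enumerate}
\item \textup{(Lusin)} If $A,A'\subseteq W$ are analytic and disjoint, then some Borel set contains $A$ and misses $A'$.
\item \textup{(Novikov)} If $A_k\subseteq W$ are analytic and $\bigcap_kA_k=\varnothing$, then there are Borel sets $B_k\supseteq A_k$ with $\bigcap_kB_k=\varnothing$.
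\item \textup{(Kuratowski--Ulam)} A subset of $W^2$ with the Baire property is meager if all its vertical sections, or all its horizontal sections, are meager.
\item \textup{(Mycielski)} If $W$ is nonempty and perfect and $R\subseteq W^2$ is meager, then there is a Cantor set in $W$ in which no pair of distinct points belongs to $R$.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite[14.7, 28.5, 8.41 and 19.1]{Kechris}.
\end{proof}

\begin{lemma}[Borel insertion]\label{l:ins}
Let $A$ be an analytic subset of a Polish space $W$. Let $g,h\colon A\to\RR$ be such that $\{g>r\}$ and $\{h<r\}$ are analytic for all $r\in\RR$.
\begin{enumerate}
\item There is a Borel function $v\colon W\to\RR$ with $g\le v$ on $A$.
\item If $g\le h$, then there is a Borel function $v\colon W\to\RR$ with $g\le v\le h$ on $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Apply Novikov's theorem to $A_k:=\{g>k\}$, and set $v(z):=\min\{k\mid z\notin B_k\}$.
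(ii): For $r\in\QQ$, take a Borel set $B_r$ that contains $\{g>r\}$ and misses $\{h<r\}$. The function $z\mapsto\sup\{r\mid z\in B_r\}$ is Borel and lies between $g$ and $h$ on $A$. Replace its infinite values by $0$.
\end{proof}

\subsection{Lecomte's dichotomy}

Juxtaposition of sequences denotes concatenation.

\begin{fact}[Lecomte]\label{f:Lec}
There are sequences $s_n\in\NN^n$ \textup{(}$n\in\NN$\textup{)}, such that every finite sequence of natural numbers is an initial segment of some $s_n$, and there is a dense $G_\delta$ set $\Omega\subseteq\NN^\NN$, invariant under changes of finitely many coordinates, with the following property. Call $(s_ni\zeta)_{i\in\NN}$, where $n\in\NN$ and $\zeta\in\NN^\NN$, a \emph{line of $\Omega$} if its terms lie in $\Omega$. If $W$ is Polish and $H\subseteq W^\NN$ is analytic, then one of these statements holds:
\begin{enumerate}
\item There is a Borel map $W\to\NN$ that is nonconstant along every sequence in $H$.
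\item There is a continuous map $\Omega\to W$ that sends every line of $\Omega$ to a sequence in $H$.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite[Theorem~1.6]{Lec}, and restrict the continuous map to the invariant set of \cite[Lemma~5.2]{Lec}.
\end{proof}

We fix $(s_n)_{n\in\NN}$ and $\Omega$. The space $\Omega$ is perfect and Polish, and each of its points lies on a line (take $n=0$). The next lemma is the argument of \cite[Lemma~2.1]{Lec}.

\begin{lemma}\label{l:line}
Every nonmeager set $B\subseteq\Omega$ with the Baire property contains all terms of some line.
\end{lemma}
\begin{proof}
For some $n$, the set $B$ is comeager among the extensions of $s_n$. Hence $\{\zeta\mid s_ni\zeta\in B\}$ is comeager for every $i$. Take $\zeta$ in the intersection of these sets.
\end{proof}

\subsection{A diagonal argument}

For $a\in\Can$, let $a[n]$ be the position of the $(n+1)$st digit $1$ of $a$, if there is one. The sets $\{a\mid a[n]=i\}$ are clopen. The following is the idea behind the counterexamples in \cite{ASWfix} and \cite[Example~2.11]{BBG}.

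\begin{lemma}\label{l:diag}
Suppose that $G$ contains a copy of $\Can$ and points $b_n$ such that $F(a,b_n)\ge a[n]$ whenever $a[n]$ is defined. Then $G$ has no $c$-antiderivative.
\end{lemma}
\begin{proof}
Given a $c$-antiderivative $f$, choose $a$ with $a[n]\ge n-f(b_n)$ for all $n$. Then $f(a)\ge n$ for all $n$, which is absurd.
\end{proof}

\section{$c$-antiderivatives in the general setting}\label{s:gen}

In this section, $G$ is $c$-path bounded.

\begin{definition}
A set $A\subseteq G$ is \emph{source bounded} if $\sup_{p\in A}F(p,q)<+\infty$ for each $q\in G$. It is \emph{target bounded} if $\sup_{q\in A}F(p,q)<+\infty$ for each $p\in G$.
\end{definition}

The next lemma splits the construction of an antiderivative into two one-sided problems. The comparison of indices in its proof is a familiar device from the theory of gaps (see, e.g., \cite[Section~1.3]{AT}), and formula \eqref{e:u} is a weighted form of the one in \cite[Lemma~3.2]{BBG}.

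\begin{lemma}\label{l:two}
Let $m,n\colon G\to\NN$ be such that the level sets of $m$ are source bounded and those of $n$ are target bounded. Then
\begin{equation}\label{e:g0}
g_0(p):=\max\Big\{0,\ \sup_{q:\,n(q)\le m(p)}F(p,q),\ \sup_{o:\,m(o)\le n(p)}F(o,p)\Big\}
\end{equation}
is finite on $G$. For every $g\colon G\to\RR$ with $g\ge g_0$, the function
\begin{equation}\label{e:u}
u(q):=\inf_{o\in G}\big(g(o)-F(o,q)\big)
\end{equation}
is a $c$-antiderivative of $G$, and $-g\le u\le g$.
\end{lemma}
\begin{proof}
Each supremum in \eqref{e:g0} runs over finitely many level sets, so $g_0$ is finite. Let $p,q\in G$. If $n(q)\le m(p)$, then $F(p,q)\le g_0(p)$; otherwise $F(p,q)\le g_0(q)$. Hence $F(p,q)\le g(p)+g(q)$, which gives $u\ge-g$. Taking $o=q$ gives $u\le g$. Finally, if $p\to q$, then $F(o,p)+w(p,q)\le F(o,q)$ for all $o\in G$. Therefore $u(q)+w(p,q)\le u(p)$.
\end{proof}

\begin{lemma}\label{l:reach}
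Let $S\subseteq G$ be countable. The points of $G$ that can be reached from $S$ form a countable union of source bounded sets. The points from which $S$ can be reached form a countable union of target bounded sets.
\end{lemma}
\begin{proof}
Let $s\in S$ and $k\in\NN$. If $F(s,p)\ge-k$, then $F(p,q)\le F(s,q)+k$ by \eqref{e:tri}. So $\{p\mid F(s,p)\ge-k\}$ is source bounded. Likewise, $\{q\mid F(q,s)\ge-k\}$ is target bounded.
\end{proof}

\section{$c$-antiderivatives in the Borel setting}\label{s:Borel}

For this section,
\[
\boxed{\ \text{$X$ and $Y$ are Polish, $c$ is Borel, and $G$ is analytic.}\ }
\]
The set $\{(p,q,t)\in G^2\times\RR\mid F(p,q)>t\}$ is then analytic. Indeed, it is a union, over the length of the path, of projections of analytic sets. All claims of analyticity below follow from this by taking projections.

\begin{definition}[fans and obstructions]\label{d:obs}
A sequence $(p_i)_{i\in\NN}$ in $G$ is a \emph{source fan} if there is $q\in G$ with $F(p_i,q)>i$ for all $i$. It is a \emph{target fan} if there is $q\in G$ with $F(q,p_i)>i$ for all $i$. An \emph{obstruction} in $G$ is a continuous map $\theta\colon\Omega\to G$ that sends every line to a source fan, or sends every line to a target fan.
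\end{definition}

Note that $G$ is $c$-path bounded exactly when there is no \emph{constant} obstruction.

\begin{example}[the universal counterexample]
Let $\Lambda$ be the Polish space of lines of $\Omega$, and let $X=Y$ be the disjoint union of $\Omega$ and $\Lambda$. Set $c(x,x):=0$, set $c(\lambda,z):=-(i+1)$ if $z$ is the term of index $i$ of the line $\lambda$, and set $c:=+\infty$ elsewhere. Let $G$ be the diagonal. The only arrows between distinct points go from the terms of a line to that line. So $G$ is $c$-path bounded, and $z\mapsto(z,z)$ is an obstruction. Exchanging the arguments of $c$ gives the mirror image, with target fans. An obstruction in any other set is an image of one of these two examples, in which each arrow of weight $i+1$ has become a path of weight greater than $i$.
\end{example}

\begin{theorem}[dichotomy]\label{t:dich}
The following are equivalent:
\begin{enumerate}
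\item $G$ is Borel $c$-potentiable.
\item $G$ has a Borel $c$-antiderivative.
\item There is no obstruction in $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Take $p\mapsto\varphi(x_p)$.

(ii)$\Rightarrow$(iii): Let $f$ be a Borel $c$-antiderivative, and let $\theta\colon\Omega\to G$ be continuous. For some $k$, the Borel set $\{|f\circ\theta|\le k\}$ is nonmeager, so it contains a line $(z_i)_{i\in\NN}$ by Lemma~\ref{l:line}. For every $q\in G$, both $F(\theta(z_i),q)$ and $F(q,\theta(z_i))$ are at most $k+|f(q)|$. Hence $(\theta(z_i))_{i\in\NN}$ is not a fan of either kind.

(iii)$\Rightarrow$(ii): There is no constant obstruction, so $G$ is $c$-path bounded. The source fans form an analytic subset of $(X\times Y)^\NN$, and so do the target fans. Apply Fact~\ref{f:Lec} to each of the two sets. A map as in Fact~\ref{f:Lec}(ii) would take its values in $G$, since every point of $\Omega$ lies on a line, and would be an obstruction. We therefore obtain Borel maps $m,n\colon G\to\NN$ such that no level set of $m$ contains a source fan and no level set of $n$ contains a target fan. In other words, $m$ and $n$ satisfy the hypothesis of Lemma~\ref{l:two}.

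For the function $g_0$ of \eqref{e:g0}, the sets $\{g_0>r\}$ are analytic. Lemma~\ref{l:ins}(i) gives a real-valued Borel function $g\ge g_0$. Let $u$ be the $c$-antiderivative \eqref{e:u}. The sets $\{u<r\}$ are analytic, but $u$ need not be Borel, so we use it only as an upper barrier.

Set $h_0:=-g$, so that $h_0\le u$. Given a Borel function $h_k\colon G\to\RR$ with $h_k\le u$, define
\[
\widetilde h_k(p):=\sup_{q\in G}\big(F(p,q)+h_k(q)\big).
\]
Then $h_k\le\widetilde h_k\le u$, because $F(p,p)=0$ and $F(p,q)+u(q)\le u(p)$. The sets $\{\widetilde h_k>r\}$ are analytic. So Lemma~\ref{l:ins}(ii) gives a Borel function $h_{k+1}$ with $\widetilde h_k\le h_{k+1}\le u$. The function $f:=\sup_kh_k$ is Borel and real-valued on $G$. Letting $k\to\infty$ in $F(p,q)+h_k(q)\le h_{k+1}(p)$ shows that $f$ is a $c$-antiderivative.

(ii)$\Rightarrow$(i): A Borel $c$-antiderivative $f$ satisfies
\begin{equation}\label{e:split}
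(\forall p,q\in G)\quad f(q)+\big(c(p)-f(p)\big)\le c(x_q,y_p).
\end{equation}
If $x_p=x_q$, then \eqref{e:split} gives $f(q)\le f(p)$, and hence equality by symmetry. In the same way, $c(p)-f(p)$ depends only on $y_p$. So we may define $\varphi(x_p):=f(p)$ on $P_X(G)$ and $\psi(y_p):=c(p)-f(p)$ on $P_Y(G)$. These functions have analytic strict sublevel and superlevel sets. By Lemma~\ref{l:ins}(ii), they extend to real-valued Borel functions on $X$ and on $Y$.

The Borel set $N:=\{(x,y)\mid\varphi(x)+\psi(y)>c(x,y)\}$ misses $P_X(G)\times P_Y(G)$, by \eqref{e:split}. Lusin's theorem gives a Borel set $X'\supseteq P_X(G)$ that misses $P_X(N\cap(X\times P_Y(G)))$. It then gives a Borel set $Y'\supseteq P_Y(G)$ that misses $P_Y(N\cap(X'\times Y))$. Redefine $\varphi$ and $\psi$ to be $-\infty$ outside $X'$ and $Y'$, respectively.
\end{proof}

The category argument in the next proof follows Miller's derivation of Silver's theorem from the $G_0$ dichotomy \cite{Miller}.

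\begin{corollary}\label{c:anti}
If $G$ is $c$-path bounded, then it is Borel $c$-potentiable or it contains a Cantor set of pairwise disconnected points. In particular, if $D$ is thin, then $c$-path boundedness, $c$-potentiability and Borel $c$-potentiability of $G$ are equivalent.
\end{corollary}
\begin{proof}
Suppose that $G$ is $c$-path bounded but not Borel $c$-potentiable. Theorem~\ref{t:dich} gives an obstruction $\theta$. We assume that $\theta$ sends lines to source fans; for target fans, exchange the arguments of $F$.

Fix $o\in G$ and $k\in\NN$. The analytic set $\{z\in\Omega\mid F(o,\theta(z))>-k\}$ contains no line $(z_i)_{i\in\NN}$. Otherwise, some $q\in G$ would satisfy
\[
(\forall i\in\NN)\quad F(o,q)\ge F(o,\theta(z_i))+F(\theta(z_i),q)>i-k,
\]
contrary to $c$-path boundedness. By Lemma~\ref{l:line}, this set is meager. Hence the analytic relation
\[
R:=\{(z,z')\in\Omega^2\mid F(\theta(z),\theta(z'))>-\infty\}
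\]
has meager vertical sections, and is meager. Mycielski's theorem gives a Cantor set $C\subseteq\Omega$ in which no pair of distinct points belongs to $R$. Since $R$ contains all pairs with the same image, $\theta$ is injective on $C$. So $\theta(C)$ is a Cantor set of pairwise disconnected points. Such a set is independent, which proves the last assertion.
\end{proof}

\section{$c$-antiderivatives for costs with thin domain}\label{s:thin}

For this section,
\[
\boxed{\ \text{$X$ and $Y$ are Polish; no regularity of $c$ or $G$ is assumed unless it is stated.}\ }
\]

\subsection{Sufficiency for $F_\sigma$ domains}

\begin{lemma}\label{l:Myc}
Let $D$ be $F_\sigma$, and let $P\subseteq D$ be nonempty, closed in $X\times Y$, and without isolated points. If the pairs $(p,q)$ with $p\not\to q$ are dense in $P^2$, then $P$ contains an independent Cantor set.
\end{lemma}
\begin{proof}
The relation $\to$ is $F_\sigma$ in $P^2$ and has dense complement, so it is meager. Apply Mycielski's theorem.
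\end{proof}

The following argument is a one-sided variant of the passage from uncountable to perfect cliques in $G_\delta$ graphs; compare \cite{Kubis}.

\begin{proposition}\label{p:count}
Let $D$ be $F_\sigma$, let $E\subseteq D$ be an $F_\sigma$ set that contains no independent Cantor set, and let $A\subseteq E$. Then there is a countable set $S\subseteq A$ such that for every $p\in A$ there are $s,t\in S$ with $s\to p\to t$.
\end{proposition}
\begin{proof}
Suppose that no countable subset of $A$ sends an arrow to every point of $A$. By transfinite recursion, choose $p_\alpha\in A$ for $\alpha<\omega_1$ such that $p_\alpha\not\to p_\beta$ whenever $\alpha<\beta$. These points are distinct. Keep uncountably many of them that lie in one closed set contained in $E$. Then discard those that have a neighborhood containing only countably many of the kept points; this removes countably many.

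The closure $P\subseteq E$ of the remaining points has no isolated points. Given nonempty open subsets $U,V$ of $P$, we can choose first $p_\alpha\in U$ and then $p_\beta\in V$ with $\beta>\alpha$. So Lemma~\ref{l:Myc} gives an independent Cantor set in $E$, a contradiction. The same argument works with all arrows reversed. Take the union of the two countable sets.
\end{proof}

\begin{theorem}\label{t:Fsigma}
Suppose that $D$ is thin and $F_\sigma$. Then, for every nonempty $G\subseteq D$,
\[
\text{$G$ is $c$-potentiable}\;\Leftrightarrow\;\text{$G$ is $c$-path bounded.}
\]
Moreover:
\begin{enumerate}
\item If every $c(\cdot,y)$ is upper semicontinuous, then the $c$-potential can be chosen upper semicontinuous.
\item If $c|_D$ is continuous, then every $c$-antiderivative of $G$ is of the first Borel class, i.e., preimages of open sets are $F_\sigma$ in $G$.
\end{enumerate}
\end{theorem}
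\begin{proof}
Let $G$ be $c$-path bounded. By Proposition~\ref{p:count} and Lemma~\ref{l:reach}, $G$ is a countable union of source bounded sets, and also of target bounded sets. So Lemma~\ref{l:two} gives a $c$-antiderivative. The equivalence and (i) now follow from Fact~\ref{f:anti}.

(ii): Let $f$ be a $c$-antiderivative, let $r<s$, and set $L:=\{f\le r\}$ and $H:=\{f\ge s\}$. Call a set \emph{covered} if its intersection with $L$ lies in an $F_\sigma$ set that misses $H$. Countable unions of covered sets are covered. We claim that $D$ is covered.

Each point of $D$ has a closed product neighborhood $Q$ such that $c$ oscillates by less than $s-r$ on $Q\cap D$. Then $w(p,q)>r-s$ for every arrow $p\to q$ within $Q\cap D$, so no such arrow leads from $L$ to $H$. Consequently, $D$ is a countable union of closed sets $E$ that contain no arrow from $L$ to $H$.

Fix such an $E$, and let $W$ be the union of its covered relatively open subsets. By the Lindel\"of property, $W$ is covered. Suppose that the closed set $P:=E\smallsetminus W$ is nonempty. If a relatively open set $U\subseteq E$ meets $P$, then $U\cap P$ is not covered, since otherwise $U\subseteq W$. As $U\cap P$ is itself $F_\sigma$, it must meet both $L$ and $H$. Thus the disjoint sets $L\cap P$ and $H\cap P$ are dense in $P$. So $P$ has no isolated points, and Lemma~\ref{l:Myc} contradicts thinness. This proves the claim.

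Taking the union over rational $r<s$, we see that $\{f<s\}$ is $F_\sigma$ in $G$. Exchanging $L$ and $H$ in the definition of ``covered'' gives the same for $\{f>r\}$.
\end{proof}

\begin{remark}[comparison with earlier results]\label{r:open}
An open domain is a countable union of product sets, each of which contains at most one point of an independent set. So it is thin and $F_\sigma$. To recover Fact~\ref{f:known}(iii), complete $X$ and $Y$, choose an open set with trace $D$ on $X\times Y$, and extend $c$ by $0$ to the new points of that set and by $+\infty$ elsewhere. This does not change $w$ on $G\times G$. Theorem~\ref{t:Fsigma} then gives a $c$-antiderivative, and \eqref{e:Psi} is upper semicontinuous. We also recover the potentiability assertion of \cite[Theorem~5.21]{BBG}, though not the strongly connected extension built there.

Thin domains need not be open. For example, let $X=\RR$ and suppose that each section $\{x\mid(x,y)\in D\}$ is a union of nondegenerate intervals. If $A$ is independent, then each point of $P_X(A)$ is isolated from one side in $P_X(A)$. So $A$ is countable, and $D$ is thin. For such domains, antiderivatives may have jumps even if $c|_D$ is continuous; see \cite[Example~3.11]{BBG}.
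\end{remark}

\subsection{Optimality of the assumptions}

A \emph{countable modification} of $D$ is a set that agrees with $D$ outside countably many lines $\{x\}\times Y$.

\begin{theorem}\label{t:char}
Let $D$ be Borel. Then the following are equivalent:
\begin{enumerate}
\item $D$ is thin.
\item For every Borel cost $c'$ whose domain is a countable modification of $D$, every analytic $c'$-path bounded set is $c'$-potentiable.
\end{enumerate}
If $D$ is $F_\sigma$, then they are also equivalent to:
\begin{enumerate}[start=3]
\item For every cost $c'$ whose domain is an $F_\sigma$ countable modification of $D$, every $c'$-path bounded set is $c'$-potentiable.
\end{enumerate}
If, in addition, $c|_D$ is continuous, then they are also equivalent to:
\begin{enumerate}[start=4]
\item Every $c$-path bounded set has a $c$-antiderivative, and all its $c$-antiderivatives are Borel.
\end{enumerate}
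When \textup{(i)} fails, \textup{(ii)} and \textup{(iii)} fail for a $\sigma$-compact set and a cost with values in $\{0,1,+\infty\}$.
\end{theorem}
\begin{proof}
An independent Cantor set meets each line $\{x\}\times Y$ at most once, so it has a Cantor subset that avoids any given countable family of such lines. Hence countable modifications of thin domains are thin. So (i) implies (ii) by Corollary~\ref{c:anti}, and it implies (iii) and (iv) by Theorem~\ref{t:Fsigma}.

Now let $C\subseteq D$ be an independent Cantor set. Every real function on $C$ is a $c$-antiderivative of $C$, so (iv) fails. Choose a Cantor set $A\subseteq C$ with infinite complement in $C$, identify it with $\Can$, and pick distinct points $b_{n,i}\in C\smallsetminus A$ for $n,i\in\NN$. The set
\[
N:=\{(x_{b_{n,i}},y_a)\mid a\in A,\ a[n]=i\}\cup\{(x_{b_{n,i}},y_{b_{n,i+1}})\mid n,i\in\NN\}
\]
is $\sigma$-compact, misses $D$, and lies on countably many lines. Let $c'$ be $1$ on $D$, $0$ on $N$, and $+\infty$ elsewhere. Let $G:=A\cup\{b_{n,i}\mid n,i\in\NN\}$.

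For $c'$, the only arrows between distinct points of $G$ are $a\to b_{n,a[n]}$ and $b_{n,i+1}\to b_{n,i}$, and each has weight $1$. Up to repetitions of points, there is at most one path between two given points. So $G$ is $c'$-path bounded, and $F(a,b_{n,0})=a[n]+1$. By Lemma~\ref{l:diag}, $G$ is not $c'$-potentiable.
\end{proof}

Some modification is needed in general. If $D$ is the diagonal of $\RR\times\RR$, then $D$ is not thin, yet all its subsets are $c$-potentiable.

Corollary~\ref{c:anti} restricts $c$ and $G$, whereas Theorem~\ref{t:Fsigma} restricts $D$. These restrictions cannot all be dropped. The next example is based on Sierpi\'nski's covering of $\omega_1\times\omega_1$ by countably many graphs and their transposes.

\begin{example}[a thin $G_\delta$ domain]\label{ex:Gdelta}
Let $C:=\Can$, and fix a homeomorphism $z\mapsto(z^k)_{k\in\NN}$ from $C$ onto $C^\NN$. Call $z,z'\in C$ \emph{linked} if $z=z'$, or if $z'=z^k$ or $z=(z')^k$ for some $k$. Let $X=Y=C\times\{0,1\}$. Exclude the pair $x=(z,i)$, $y=(z',j)$ from $D$ exactly when $x\ne y$, $(i,j)\neq(1,0)$, and $z,z'$ are linked. Then $D$ is $G_\delta$.

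Suppose that $P\subseteq D$ were an independent Cantor set. For distinct $p,q\in P$, the first components of $x_q$ and $y_p$ would be linked. Then $P^2$ would be a countable union of closed sets, each with finite vertical sections or with finite horizontal sections. This contradicts Baire's theorem, so $D$ is thin.

Set $c((z,1),(z',0)):=-\min\{k\mid z^k=z'\}$ when such a $k$ exists, and $c:=0$ on the rest of $D$. This cost is Borel. Choose distinct $z_\beta\in C$ for $\beta<\omega_1$ such that every $z_\alpha$ with $\alpha<\beta$ occurs among the $z_\beta^k$. Let $G$ consist of the points $p_{\alpha,i}:=((z_\alpha,i),(z_\alpha,i))$. The only arrows between distinct points of $G$ are $p_{\alpha,0}\to p_{\beta,1}$, so $G$ is $c$-path bounded.

If $f$ were a $c$-antiderivative, then $f(p_{\alpha,0})$ would be bounded above on a countably infinite set of indices $\alpha$. Take $\beta$ above all of them. The weights $w(p_{\alpha,0},p_{\beta,1})$ are then distinct natural numbers, yet they are at most $f(p_{\alpha,0})-f(p_{\beta,1})$. This is impossible, so $G$ is not $c$-potentiable.
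\end{example}

\section{Costs with closed domain in Euclidean spaces}\label{s:closed}

\subsection{Domains with smooth boundary}

\begin{theorem}\label{t:smooth}
Let $X$ and $Y$ be open subsets of Euclidean spaces, let $\rho\in C^2(X\times Y)$, and let $D=\{\rho\le0\}$. Suppose that $\nabla_x\rho\ne0$ and $\nabla_y\rho\neq0$ on $\Sigma:=\{\rho=0\}$. Then the following are equivalent:
\begin{enumerate}
\item For every cost $c$ with domain $D$, every $c$-path bounded set is $c$-potentiable.
\item $D$ is thin.
\item At every point of $\Sigma$, we have $\scal{\xi}{\nabla^2_{xy}\rho\,\eta}=0$ for all $\xi\perp\nabla_x\rho$ and $\eta\perp\nabla_y\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i): Theorem~\ref{t:Fsigma}.

(iii)$\Rightarrow$(ii): We show that each point of $D$ has a product neighborhood $U\times V$ in which the sections $\{x\in U\mid(x,y)\in D\}$, $y\in V$, are totally ordered by inclusion. Such a neighborhood contains at most one point of an independent set, so all independent sets are countable.

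The claim is clear where $\rho<0$. Near a point of $\Sigma$, choose orthonormal coordinates $x=(x_1,x')$ with $\partial_{x_1}\rho<0$. Locally $D=\{x_1\ge h(x',y)\}$, where $h$ is $C^2$ and $\nabla_yh$ is a nonzero multiple of $\nabla_y\rho$. Differentiating $\rho(h(x',y),x',y)=0$ in $x_k$, for $k\ge2$, gives $\scal{\nabla_x\rho}{\xi}=0$ with $\xi:=(\partial_{x_k}h)e_1+e_k$. Differentiating this identity in $y$, in a direction $\eta\perp\nabla_yh$, gives
\[
\scal{\xi}{\nabla^2_{xy}\rho\,\eta}+\partial_{x_1}\rho\,\scal{\partial_{x_k}\nabla_yh}{\eta}=0 .
\]
By (iii), $\partial_{x_k}\nabla_yh$ is parallel to $\nabla_yh$. So $\nabla_yh/\|\nabla_yh\|$ does not depend on $x'$. Fix $x_0'$, and choose local coordinates for $y$, ranging over a box, whose first member is $h(x'_0,\cdot)$. For each $x'$, the function $h(x',\cdot)$ is then an increasing function of that coordinate alone. Hence the sections are nested.

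(i)$\Rightarrow$(iii): Suppose that (iii) fails at $p_0\in\Sigma$. Changing a sign if necessary, we find admissible $\xi_0,\eta_0$ with $\scal{\xi_0}{\nabla^2_{xy}\rho(p_0)\eta_0}<0$. Let $\xi(p)$ and $\eta(p)$ be the orthogonal projections of $\xi_0$ and $\eta_0$ onto $\nabla_x\rho(p)^\perp$ and $\nabla_y\rho(p)^\perp$. Then $(\xi,\eta)$ is a $C^1$ vector field near $p_0$, and $\rho$ is constant along its integral curves.

Let $(x(t),y(t))$ be an integral curve starting at a point of $\Sigma$ close to $p_0$, and set $r(s,t):=\rho(x(s),y(t))$. For small $s,t$, we have
\[
r(t,t)=0,\qquad(\partial_sr)(t,t)=0,\qquad\partial_t\partial_sr(s,t)<0 .
\]
So $\partial_sr(s,t)$ has the sign of $s-t$, and $r(s,t)>0$ for $s\ne t$. Thus a short arc of the curve is an independent subset of $D$.

The vector $(-\nabla_x\rho/\|\nabla_x\rho\|^2,\nabla_y\rho/\|\nabla_y\rho\|^2)$ is tangent to $\Sigma$ at $p_0$. Moving along $\Sigma$ in this direction, we find $p_1\in\Sigma$ close to $p_0$ with $\rho(x_{p_1},y_{p_0})<0<\rho(x_{p_0},y_{p_1})$. Take a copy $A$ of $\Can$ in a short arc through $p_0$, and distinct points $b_n$ in a short arc through $p_1$. If the arcs are short enough, then the arrows between distinct points of $G:=A\cup\{b_n\mid n\in\NN\}$ are exactly $a\to b_n$, for $a\in A$ and $n\in\NN$.

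The points $(x_{b_n},y_a)$ are distinct. None of them lies in $G$, since this would give an arrow from some $b_k$ to $A$. Set $c(x_{b_n},y_a):=-a[n]$ when $a[n]$ is defined, and $c:=0$ on the rest of $D$. Then $G$ is $c$-path bounded and $F(a,b_n)=a[n]$ whenever $a[n]$ is defined. By Lemma~\ref{l:diag}, (i) fails.
\end{proof}

\subsection{Relativistic and Lorentzian costs}

The counterexample just constructed uses an irregular cost. We now turn to two standard costs that are continuous on their closed domains. Fix $0<\gamma\le1$. On $X=Y=\RR^d$, the \emph{relativistic cost} is
\begin{equation}\label{e:rel}
c(x,y):=-\big(1-\|x-y\|^2\big)^{\gamma/2}\quad\text{if }\|x-y\|\le1 .
\end{equation}
For $\gamma=1$, this is the relativistic heat cost up to a constant. On $X=Y=\RR\times\RR^d$, the \emph{Lorentzian cost} is
\begin{equation}\label{e:Lor}
c\big((s,x),(t,y)\big):=-\big((t-s)^2-\|x-y\|^2\big)^{\gamma/2}\quad\text{if }\|x-y\|\le t-s .
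\end{equation}
Both are $+\infty$ elsewhere.

\begin{proposition}\label{p:plane}
For the cost \eqref{e:rel} with $d=2$, there is a bounded Borel set that is $c$-path bounded but not $c$-potentiable.
\end{proposition}
\begin{proof}
Let $C\subseteq[0,1]$ be the middle-thirds Cantor set, and let $C_0$ be $C$ without the left endpoints of its gaps. For $a\in C_0$, set $p_a:=((a,0),(a,1))$. For each gap $J=\left]e,e+4\sigma\right[$, set
\[
u:=\big(\sigma,-\sqrt{1-\sigma^2}\big),\qquad v:=u+(0,1),\qquad
b_{J,i}:=\big((e,0)+v/i,\ (e,0)+v/i+u\big)\quad(i\ge2).
\]
Let $G$ consist of all the points $p_a$ and $b_{J,i}$. Then $c=0$ on $G$, so every arrow has weight in $[0,1]$. Since $\scal{v}{u}=\scal{v}{(0,1)}=\|v\|^2/2$, we have
\begin{equation}\label{e:lam}
(\forall\lambda\in\RR)\quad\|\lambda v-u\|^2=\|\lambda v-(0,1)\|^2=1-\lambda(1-\lambda)\|v\|^2 .
\end{equation}

\textbf{Step 1: arrows from $b_{J,i}$.} The closed unit disc centered at $y_{b_{J,i}}$ has its center below the horizontal axis, with abscissa $e+\sigma+\sigma/i$. By \eqref{e:lam} with $\lambda=-1/i$, it does not contain $(e,0)$. Hence its intersection with the closed upper half-plane lies over $\left]e,e+3\sigma\right[\subseteq J$. All points of $P_X(G)$ lie in that half-plane, and only the points $x_{b_{J,j}}$ lie over $J$. So every arrow from $b_{J,i}$ ends at some $b_{J,j}$. By \eqref{e:lam} with $\lambda=1/j-1/i$, such an arrow exists exactly when $j\le i$. Moreover,
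\begin{equation}\label{e:harm}
(\forall i\ge3)\quad w(b_{J,i},b_{J,i-1})\ge\frac{\|v\|}{\sqrt2\,i},
\end{equation}
because $\gamma\le1$ and $1/i^2\le\lambda\le1/2$ for $j=i-1$.

\textbf{Step 2: arrows from $p_a$.} We have $p_a\to p_{a'}$ only if $a=a'$. For fixed $a$ and $J$, there are only finitely many arrows $p_a\to b_{J,i}$, since $\|(e,0)-(a,1)\|>1$. For fixed $J$ and $i$, on the other hand, \eqref{e:lam} with $\lambda=1/i$ shows that $p_a\to b_{J,i}$ for all $a\in C_0$ close enough to $e$.

\textbf{Step 3: conclusion.} Delete consecutive repetitions from a path that ends at $b_{J,j}$. What remains is at most one point $p_a$, followed by points $b_{J,i}$ with strictly decreasing indices. The first of these indices is bounded in terms of $J$ and the starting point. Paths that end at a point $p_a$ are constant. Hence $G$ is $c$-path bounded.

By Step~2 and \eqref{e:harm}, $F(p_a,b_{J,2})\to+\infty$ as $a\to e$ in $C_0$. Suppose that $f$ is a $c$-antiderivative. By Baire's theorem, some set $\{a\in C_0\mid f(p_a)\le k\}$ is dense in a nonempty open subset of $C$. That subset contains the left endpoint $e$ of some gap $J$. Then $F(p_a,b_{J,2})\le k-f(b_{J,2})$ for points $a$ arbitrarily close to $e$, a contradiction.
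\end{proof}

The domain of \eqref{e:Lor} is not thin even for $d=1$, because the pairs $((0,x),(0,x))$ form an independent set. The next result therefore has to use the cost itself.

\begin{proposition}\label{p:Mink}
For the cost \eqref{e:Lor} with $d=1$, every $c$-path bounded set is $c$-potentiable.
\end{proposition}
\begin{proof}
In null coordinates, $X=Y=\RR^2$, $D=\{x\le y\}$ for the coordinatewise order, and $c=-\ell^\gamma$ on $D$, where $\ell(x,y):=\sqrt{(y_1-x_1)(y_2-x_2)}$. Write $x\ll y$ if $x_1<y_1$ and $x_2<y_2$. We identify $a\in\RR^2$ with $(a,a)\in D$.

Let $G$ be $c$-path bounded, and let $T$ be a countable dense subset of $G$. Call a subset of $G$ \emph{small} if it is a countable union of source bounded sets. By Lemma~\ref{l:reach}, a set whose points can be reached from a countable subset of $G$ is small. We first prove that $G$ is small.

\textbf{Step 1: reduction to a decreasing graph.} The $F_\sigma$ set $E:=\{p\in D\mid x_p\neq y_p\}$ is the union of the sets $\{(x,y)\in D\mid x_j<r<y_j\}$, for $j\in\{1,2\}$ and $r\in\QQ$. Any two points of one such set are joined by an arrow in at least one direction. The same holds for any two points $a,a'$ on a horizontal or vertical line. By Proposition~\ref{p:count}, $G\cap E$ can be reached from a countable set, and so can the points $a\in G$ on any one such line.

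If $a\in G\smallsetminus E$ and $a\ll y_p$ for some $p\in G$, then $t\to a$ for some $t\in T$. Let $A'$ be the set of all other points of $G\smallsetminus E$. No two points of $A'$ are related by $\ll$. So the open segments spanned by pairs of points of $A'$ on distinct horizontal lines have disjoint projections to the first axis. Hence only countably many horizontal lines meet $A'$ twice, and the same is true of vertical lines. Remove all these lines from $A'$. It remains to show that the resulting set $A$, which is the graph of a strictly decreasing function, is small.

\textbf{Step 2: the set $A_0$ of those $a\in A$ for which no $q\in G$ has $x_q\ll a$.} Let $a\in A_0$, and suppose that $a\to q$ with $q\neq a$, so that $x_q\le a$. If $x_q=a$, then $q\in E$ and $q\to a$; such points $a$ form a small set by Step~1. Otherwise, $x_q$ and $a$ span a horizontal or vertical segment. Open horizontal segments obtained from distinct points of $A_0$ have disjoint projections to the first axis, since an overlap would give $x_q\ll a'$ for the higher point $a'$. Vertical segments are treated in the same way. So this case occurs for only countably many $a$. The remaining points of $A_0$ have no arrow to another point, and hence satisfy $F(a,\cdot)\le0$. Thus $A_0$ is small.

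\textbf{Step 3: the set $A\smallsetminus A_0$.} The map $a\mapsto a_1-a_2$ is a bi-Lipschitz embedding of $A$ into $\RR$. So all but countably many points of $A$ are limits of points of $A$ from both sides. Fix a countable dense subset $S$ of $A$. If $a\in A\smallsetminus A_0$ is such a two-sided limit, then $x_t\ll a$ for some $t\in T$. Therefore $a$ belongs to one of the countably many sets
\[
B:=\{a\in A\mid a^-_1<a_1<a_1^+,\ F(a,t)\le k\},
\]
where $t\in T$, $k\in\NN$, and $a^\pm\in S$ satisfy $a_1^-<a_1^+$ and $x_t\le m:=(a_1^-,a_2^+)$. We show that $B$ is source bounded.

Set $M:=(a_1^+,a_2^-)$ and $(\alpha,\beta):=M-m$, so that $\alpha,\beta>0$. Call $p\in G$ \emph{inner} if $m\ll x_p$. All points of $B$ are inner. Let $p$ be inner. Then $m\ll y_p$, while neither $a^-\ll y_p$ nor $a^+\ll y_p$ holds; hence $y_p\le M$. Also $x_t\le x_p\le y_p$, so $w(p,t)\ge0$. Consequently,
\begin{equation}\label{e:inner}
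F(a,p)\le F(a,t)\le k\quad\text{for all $a\in B$ and all inner $p$.}
\end{equation}
Now let $p\to o$, where $p$ is inner and $o\in G$ is not. Write $(U,V):=M-x_o$. Then $U,V\ge0$ and $\max\{U/\alpha,V/\beta\}\ge1$. If $U/\alpha\ge V/\beta$, then $x_o\le a^-=M-(\alpha,0)$, and
\[
\ell(x_o,M)-\ell(x_o,a^-)=\sqrt V\big(\sqrt U-\sqrt{U-\alpha}\big)\le\alpha\sqrt{V/U}\le\sqrt{\alpha\beta}.
\]
Since $\gamma\le1$, this gives $w(p,o)\le\ell(x_o,M)^\gamma\le w(a^-,o)+(\alpha\beta)^{\gamma/2}$. If $U/\alpha<V/\beta$, the same bound holds with $a^+$. Split a path from $a\in B$ to $q\in G$ at its first point that is not inner, if there is one. With \eqref{e:inner}, we obtain
\[
F(a,q)\le k+(\alpha\beta)^{\gamma/2}+\max\{0,F(a^-,q),F(a^+,q)\}.
\]
So $B$ is source bounded, and $G$ is small.

\textbf{Step 4: time reversal.} The map $p\mapsto p^*:=(-y_p,-x_p)$ preserves $c$ and reverses arrows, and
\[
F_{G^*}(q^*,p^*)=F_G(p,q)+c(q)-c(p).
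\]
So $G^*$ is $c$-path bounded, and Steps~1--3 show that it is small. If $B^*$ is source bounded in $G^*$, then each set $B\cap\{c\ge-k\}$ is target bounded in $G$. Hence $G$ is also a countable union of target bounded sets, and Lemma~\ref{l:two} gives a $c$-antiderivative.
\end{proof}

\begin{theorem}\label{t:rel}
Let $d\ge1$ and $0<\gamma\le1$, and let $c$ be the cost \eqref{e:rel} or \eqref{e:Lor}. Then every $c$-path bounded set is $c$-potentiable if and only if $d=1$.
\end{theorem}
\begin{proof}
Let $d=1$. For \eqref{e:rel}, apply Theorem~\ref{t:smooth} with $\rho(x,y)=(x-y)^2-1$; condition (iii) holds trivially. For \eqref{e:Lor}, apply Proposition~\ref{p:Mink}. If $d\ge2$, embed the set of Proposition~\ref{p:plane} by means of $\RR^2\subseteq\RR^d$, and note that \eqref{e:rel} is the restriction of \eqref{e:Lor} to $s=0$ and $t=1$.
\end{proof}

In particular, ``open'' cannot be replaced by ``closed'' in Fact~\ref{f:known}(iii), even for the relativistic heat cost in the plane.

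\section{Future work}

Two questions are not settled here. First, Theorem~\ref{t:char} allows countable modifications of the domain, and Theorem~\ref{t:smooth} removes them only for smooth boundaries. We do not have a description of all closed domains on which the equivalence holds for every cost. Second, Proposition~\ref{p:Mink} shows that a particular continuous cost can satisfy the equivalence on a domain that is not thin. It would be of interest to know whether this persists on every globally hyperbolic Lorentzian surface.

\end{document}
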